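# Multinomial Logit Contextual Bandits Reduce to Logistic Bandits for Every Utility Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for *multinomial logit* (MNL) contextual bandits have been proved one utility class at a time. For non-linear utilities, they grow with the assortment size $K$ or with an instance factor $1/\kappa$. We show that a single reduction handles every class. Any deterministic algorithm for the single-item logistic bandit with known offsets and regret $\rho(\cdot)$ yields, with polynomial overhead, an MNL algorithm with regret at most $2\rho(3T)+4$. The utility function is arbitrary and may be unbounded. Contexts, revenues and downward-closed assortment constraints may all be adversarial. For finite classes we also cover randomized algorithms: the two problems have the same high-probability minimax regret, up to universal constants and a change of confidence level. As applications, we obtain bounds free of $K$ and $\kappa$ for general utility classes, and $\tilde O(\sqrt T)$ regret for fixed sigmoid networks without a geometric condition. The reduction extends to MNL Markov decision processes with arbitrary non-linear logits.

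## 1 Introduction

In an MNL contextual bandit, a seller shows each arriving customer a set of at most $K$ out of $N$ items and sees which one, if any, is bought. Purchase probabilities depend on an unknown utility function of the item features. The seller aims to earn almost as much over $T$ rounds as if this function were known.

Linear utilities are by now well understood [13, 16, 23]. Much less is known beyond them. Zhang and Luo [22] treat general classes, but their $\sqrt T$ bounds carry a factor $K^2\sqrt N$ and require that no item be more attractive than leaving. Hwang, Kim and Oh [10] remove the dependence on $N$ for smooth parametric classes that satisfy a geometric condition. Their bound scales with $\kappa^{-2}$, where $\kappa$ is the smallest possible product of a purchase probability and the no-purchase probability. They ask whether this dependence can be reduced, and whether MNL Markov decision processes (MDPs) with non-linear logits can be learned tractably.

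The algorithm of [10] rebuilds a single-item method [15] for assortment feedback, with a new estimator, concentration inequality and confidence set. This suggests a more basic question.

*Is there any utility class for which learning to offer assortments is harder than learning to offer one item?*

There are reasons to expect so. The assortments are exponentially many, the revenue couples their items, and one observed choice must serve all $K$ items. Nevertheless, we show that the answer is essentially no, once the single-item problem allows known utility offsets and contains one item of known utility. Our contributions are the following.

- **A universal reduction (Theorem 1).** A deterministic logistic bandit algorithm with regret $\rho$ becomes an MNL algorithm with regret $2\rho(3T)+4$. The reduction sees only the actions of this algorithm and never uses the utility class. If utilities are at least $-B$, offsets are unnecessary and the factor $2$ becomes $1+e^B$.
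- **Minimax equivalence (Theorem 2).** For every finite class, the high-probability minimax regrets of the two problems bound each other. Randomized algorithms are included.
- **New bounds (Corollaries 1–3).** We remove the factor $K^2$ and the restriction on item weights from [22], and improve the bound of [10] in its own setting. For fixed sigmoid networks, we dispense with the geometric condition, the stochastic phase and non-convex optimization.
- **Non-linear MNL MDPs (Theorem 3).** The same method gives regret $4H^2(\rho(3T)+1)$ over $T$ episodes of length $H$, for any logit function.

**Table 1.** Results for non-linear utilities. Here $d_w$ is the number of parameters and $\mu$ is the curvature in the geometric condition of [10].

| Method | Utility class | Polynomial time | Regret |
|---|---|---|---|
| $\varepsilon$-greedy [22] | Lipschitz in $w$, weights $\le1$ | given a regression oracle | $\tilde O((d_wNK)^{1/3}T^{2/3})$ |
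| Log-barrier, Feel-Good TS [22] | Lipschitz in $w$, weights $\le1$ | no | $\tilde O(K^2\sqrt{d_wNT})$ |
| ONL-MNL [10] | smooth, geometric condition | given a pilot estimator | $\tilde O((\kappa^{-3/2}+\kappa^{-2}\mu^{-1})d_w\sqrt T)$ |
| **Theorem 1** | arbitrary | if the base algorithm is | $2\rho(3T)+4$ |
| **Corollary 1** | Lipschitz in $w$ | no | $\tilde O(\sqrt{d_wNT})$ |
| **Corollary 2** | as in [10] | given a pilot estimator | $\tilde O((d_w+\kappa^{-1}\mu^{-1/2}d_w^{3/4})\sqrt T)$ |
| **Corollary 3** | fixed sigmoid or tanh network | yes | $O(\sqrt T\log^{d_w+1}T)$ |

## 2 Preliminary

**Notations.** We write $\sigma(z)=1/(1+e^{-z})$, $z_+=\max\{z,0\}$ and $v(S)=\sum_{i\in S}v_i$. The notation $\tilde O$ suppresses polylogarithmic factors. Throughout, $T\ge2$.

### 2.1 Problem Setting

**MNL contextual bandits.** Let $f^*:\mathcal X\to\mathbb R$ be unknown. In round $t$, the environment reveals at most $N$ items. Item $i$ has a feature $x_{ti}\in\mathcal X$, a known offset $b_{ti}\in\mathbb R$ and a revenue $r_{ti}\in[0,1]$. Its *weight* is
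$$v_{ti}=\exp(f^*(x_{ti})+b_{ti}).$$
The environment also reveals a family $\mathcal S_t$ of feasible assortments. Each has size at most $K$, and subsets of feasible assortments are feasible.

The agent offers $S_t\in\mathcal S_t$. The customer buys $i\in S_t$ with probability $v_{ti}/(1+v_t(S_t))$, and buys nothing with the remaining probability. Define
$$R_t(S,v)=\frac{\sum_{i\in S}r_{ti}v_i}{1+v(S)},\qquad \mathrm{Regret}_T=\sum_{t=1}^T\Big[\max_{S\in\mathcal S_t}R_t(S,v_t)-R_t(S_t,v_t)\Big].$$
Environments may know $f^*$, randomize, and adapt to the past.

Zero offsets and a cardinality constraint give the model of [10]. Taking items to be product–price or product–position pairs gives joint assortment and pricing over a finite price list, or position-aware display (compare [5, 23]). For known weights, $R_t$ can be maximized in polynomial time under cardinality constraints [18] and totally unimodular constraints [6].

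**Single-item bandits.** Adjoin to $\mathcal X$ a reference feature $x_0$ at which every utility function is $0$. An *arm* is a triple $a=(x,b,r)$ of a feature, an offset and a revenue. Pulling it reveals $y\sim\mathrm{Ber}(\sigma(f^*(x)+b))$, and its value is $\mathrm{val}(a)=r\,\sigma(f^*(x)+b)$.

In each round, an adaptive environment presents a finite list of arms $M$, called a *menu*. The agent pulls one $a\in M$ and incurs
$$\mathrm{gap}(M,a)=\max_{a'\in M}\mathrm{val}(a')-\mathrm{val}(a)\in[0,1].$$
Regret is the sum of the gaps. This is the MNL problem with $K=1$. When all revenues equal $1$, we call it the *logistic bandit*.

An algorithm maps a history of triples $(M,a,y)$ and the current menu to a distribution over that menu. It is *deterministic* if this distribution is always a point mass, as for upper confidence bound (UCB) methods.

### 2.2 Challenges of a Black-Box Reduction

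Three difficulties arise. First, assortment optimization needs numerical weights, whereas a single-item algorithm returns only an action. Second, the algorithm's guarantee applies only if its feedback has exactly the right law, whereas an item's purchase probability depends on the other items shown. Third, comparisons between an item and the outside option are observed rarely when $v(S)$ is large. Bounding their frequency by its worst case introduces $K$ and $\kappa$.

## 3 Main Results

### 3.1 Algorithm: Elicit-MNL

Let $\mathcal A$ be a deterministic single-item algorithm. To *query* $\mathcal A$ is to compute its choice from a menu without changing its history. To *record* a triple is to append it to that history. We drop the index $t$.

**Test arms.** For an item $i$ and a guess $u>0$ of its weight, we build an arm $a_i(u)$ in one of two modes.

| Mode | Requirement | $c$ | $q_0$ | $\omega(u)$ | $a_i(u)$ |
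|---|---|---|---|---|---|
| Offset | none | $1/2$ | $0$ | $u$ | $(x_i,\ b_i-\log u,\ 1)$ |
| Revenue | $b\equiv0$ and $f^*\ge-B$ for a known $B\ge0$ | $1/(1+e^B)$ | $e^{-B}$ | $1$ | $(x_i,\ 0,\ c(1+u)/u)$ |

We use only guesses $u>q_0$, so all revenues lie in $[0,1]$. The *reference arm* $a_0=(x_0,0,2c)$ has value $c$. In both modes, $q_0\le v_i$, the arm $a_i(u)$ returns $y=1$ with probability $v_i/(\omega(u)+v_i)$, and
$$\mathrm{val}(a_i(u))-c=c\,\frac{\omega(u)\,(v_i-u)}{u\,(\omega(u)+v_i)}.\tag{1}$$
Thus $a_i(u)$ beats the reference arm exactly when the guess is too low.

Set $\varepsilon=1/T$ and define a grid by $q_{k+1}=(1+\varepsilon)q_k+\varepsilon/K$. Let $m$ be the first index with $q_m\ge1/\varepsilon$. Since $q_k\ge((1+\varepsilon)^k-1)/K$, we have $m=O(T\log(KT))$.

> **Algorithm 1: Elicit-MNL**
>
> Repeat the following *trial* on the current round, until $T$ rounds are served or $3T$ trials are used. Offer $\emptyset$ in any rounds that remain.
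>
> *Phase I: Elicitation*
>
> 1. Set $k_i=0$ for every item $i$.
> 2. Query $\mathcal A$ on $M=\{a_0\}\cup\{a_i(q_{k_i+1}):k_i<m\}$.
> 3. If it picks the arm of item $i$, set $M_i=M$, increase $k_i$ by one, and return to Step 2. If it picks $a_0$, set $M_0=M$.
> 4. Set $u_i=q_{k_i}$ and $\theta=\max_{S'\in\mathcal S}R(S',u)$. Take a maximizer $S$ with $r_i\ge\theta$ for all $i\in S$. Let $S^+=\{i\in S:k_i\ge1\}$ and $\pi_i=u_i(r_i-\theta)$.
>
> *Phase II: Feedback*
>
> 5. Toss a fair coin. On tails, record $(M_0,a_0,y)$ with $y\sim\mathrm{Ber}(1/2)$, and end the trial without serving the round.
> 6. On heads, serve the round by offering $S$.
>    - If nothing is bought, select at most one item, choosing $i\in S^+$ with probability $\pi_i$. Record $(M_i,a_i(u_i),0)$ for that item.
>    - If $i\in S^+$ is bought, record $(M_i,a_i(u_i),1)$ with probability $\pi_i/\omega(u_i)$.
>    - In all other cases, record nothing.

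**Elicitation phase.** This phase is an ascending auction: the guess for an item rises whenever $\mathcal A$ picks it. Afterwards, an underestimated weight makes the choice from $M_0$ costly for $\mathcal A$. An overestimated weight makes the choice from $M_i$ costly. The answers of $\mathcal A$ need not be monotone or consistent across menus.

**Feedback phase.** The number $\pi_i$ is proportional to the derivative of $R(S,u)$ in $\log u_i$. The no-purchase event is divided among the items in these proportions, and purchases are thinned to match. An item that rarely produces feedback then has a correspondingly small effect on revenue.

To see that the steps are well defined, note that $R(S',u)\le\theta$ is equivalent to
$$\sum_{i\in S'}u_i(r_i-\theta)\le\theta,\tag{2}$$
with equality exactly for maximizers. Deleting items with $r_i<\theta$ therefore keeps a maximizer optimal. Also, $\pi_i\ge0$ and $\sum_{i\in S}\pi_i=\theta\le1$. Hence $\pi_i\le\min\{u_i,1\}\le\omega(u_i)$ for $i\in S^+$.

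### 3.2 Regret Bound

**Theorem 1 (Regret bound of Elicit-MNL).** *Fix any $f^*$ and a mode whose requirement holds. Let $\mathcal A$ be a deterministic single-item algorithm. Suppose that under $f^*$ its expected regret over $3T$ rounds is at most $\rho(3T)$ in every environment with at most $N+1$ arms per menu. It suffices that this hold for unit revenues in the offset mode, and for zero offsets in the revenue mode. Then, in every MNL environment,*
$$\mathbb E[\mathrm{Regret}_T]\le\frac{\rho(3T)}{c}+4=\begin{cases}2\rho(3T)+4&\text{(offset mode)},\\ (1+e^B)\rho(3T)+4&\text{(revenue mode)}.\end{cases}$$
*If instead the regret of $\mathcal A$ is at most $\rho$ with probability at least $1-\delta$ in those environments, then with probability at least $1-4\delta$,*
$$\mathrm{Regret}_T\le\frac{4\rho+5\log(1/\delta)}{c}+6.$$
*Each trial uses $O(NT\log(KT))$ queries and one assortment optimization with known weights.*

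**Discussion of Theorem 1.** The reduction adds no dependence on $K$, $N$, $\kappa$ or the constraints to the regret. It holds for each $f^*$ separately and does not assume realizability. So if $\mathcal A$ tolerates misspecification, or adapts to the complexity of $f^*$, the MNL algorithm does too. The reference arm is only simulated, so the real market need not contain an item of known utility.

We next allow randomized algorithms. For a finite class $\mathcal F$, let $\mathfrak R_{\rm MNL}(N,K,T,\delta)$ be the infimum of all $\rho$ such that some algorithm has regret at most $\rho$ with probability at least $1-\delta$, for every $f^*\in\mathcal F$ and every environment of Section 2.1. Define $\mathfrak R_{\rm logit}(N,T,\delta)$ likewise for the logistic bandit. We allow $N=\infty$, meaning finite menus of any size.

To avoid measurability questions, Theorem 2, Lemma 4 and Corollary 1 take features and numbers from countable sets, such as the computable ones.

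**Theorem 2 (Minimax equivalence).** *For every finite $\mathcal F$, all $N,K,T$ and all $\delta\in(0,1)$,*
$$\mathfrak R_{\rm logit}(N,T,\delta)\le\mathfrak R_{\rm MNL}(N,K,T,\delta)\le8\,\mathfrak R_{\rm logit}\Big(N+1,\,3T,\,\frac{\delta}{8|\mathcal F|}\Big)+10\log\frac4\delta+6.$$

**Discussion of Theorem 2.** High-probability bounds for a finite class typically depend on $\log(|\mathcal F|/\delta)$. For such bounds, the change of confidence level costs only a constant factor. The lower bound uses the environment's freedom to choose the constraint, so a particular constraint may be easier. Unlike Theorem 1, Theorem 2 makes no claim about running time.

**Remark 1.** Without offsets and a reference item, no such reduction exists. Let $f^*$ be an unknown constant in $[-1,1]$, and put $v=e^{f^*}$. For $K=1$, offering the item of highest revenue has zero regret. For $K=2$ with revenues $1$ and $1/2$,
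$$R(\{1\})-R(\{1,2\})=\frac{v(v-1)}{2(1+v)(1+2v)}.$$
The agent must therefore learn the sign of $f^*$, and the standard two-point argument gives regret $\Omega(\sqrt T)$.

### 3.3 Regret Analysis

We state the main steps here and prove them in the appendix. Fix a trial and condition on everything before its coin toss. Let $g_0=\mathrm{gap}(M_0,a_0)$. Let $g_1$ be the expected recorded gap given heads, counting zero when nothing is recorded.

**Optimism.** The elicited weights need not be upper bounds. However, the single number $g_0$ controls the total effect of all underestimates.

**Lemma 1.** $\ \max_{S'\in\mathcal S}R(S',v)\le\theta+g_0/c+2\varepsilon$.

**Exact feedback.** The no-purchase probability multiplies both the feedback rate and the revenue error, so it cancels.

**Lemma 2.** *Given that a triple for item $i$ is recorded, its outcome has the law of a pull of $a_i(u_i)$. Moreover, $\theta-R(S,v)\le g_1/c$.*

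**Lemma 3.** *The recorded history has the law of an initial segment of a $3T$-round interaction between $\mathcal A$ and an adaptive single-item environment under $f^*$.*

Lemmas 1 and 2 concern different menus presented at the same history, and recording one menu may change the response to the other. The coin toss resolves this by recording just one, while charging $\mathcal A$ the average $(g_0+g_1)/2$ in expectation.

**Removing randomization.** Lemma 3 needs determinism, because the recorded menu is selected after the responses are seen. The next lemma supplies it for Theorem 2.

**Lemma 4.** *Let $\mathcal F$ be finite, and fix a set of allowed menus. Suppose a single-item algorithm has $n$-round regret at most $\rho$ with probability at least $1-\delta$, for every $f^*\in\mathcal F$ and every environment. Then some deterministic algorithm has the same guarantee with probability at least $1-2|\mathcal F|\delta$.*

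## 4 Applications

All results in this section use the offset mode.

**General utility classes.** Let $f^*\in\mathcal F$, and suppose $\mathcal F$ contains a $(3T)^{-2}$-cover of size $\mathcal N$ in the supremum norm. Let $d_E\ge1$ bound the eluder dimension [19], at scale $(3T)^{-2}$, of the class $\{(x,b)\mapsto\sigma(f(x)+b):f\in\mathcal F\}$.

**Corollary 1.** *There is an MNL algorithm with*
$$\mathbb E[\mathrm{Regret}_T]=O\Big(\sqrt{\min\{N,d_E\}\,T\log(T\mathcal N)}\Big),$$
*where the constant is universal.*

For a class that is Lipschitz in a bounded $d_w$-dimensional parameter, the bound is at most $\tilde O(\sqrt{d_wNT})$.

**Smooth utilities with a geometric condition.** The setting of [10] has zero offsets, a cardinality constraint, and four assumptions.

1. The true utility is $f_{w^*}$ for some $w^*$ in a subset $\mathcal W$ of the unit ball of $\mathbb R^{d_w}$.
2. The value, gradient and Hessian of $w\mapsto f_w(x)$ are bounded by constants $C_f,C_g,C_h$.
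3. Contexts are i.i.d. during an initial phase.
4. Under uniform exploration, the expected squared utility error summed over the assortment is at least $\frac12\min\{\mu\Delta^2,\tau\Delta^\gamma\}$. Here $\Delta$ is the distance from $w$ to the parameters representing $f^*$, and $0<\gamma<2$.

We take $\mathcal W$ to be convex, so that Taylor's theorem applies.

**Corollary 2.** *In this setting, let $t_0=\lceil\kappa^{-1}\mu^{-1/2}d_w^{3/4}\sqrt T\rceil$, with $T$ large enough that $t_0$ meets the condition of Lemma 7. There is an algorithm that computes the pilot estimator of [10] once, otherwise runs in polynomial time, and satisfies*
$$\mathbb E[\mathrm{Regret}_T]=\tilde O\big(d_w\sqrt T+\kappa^{-1}\mu^{-1/2}d_w^{3/4}\sqrt T\big).$$

The factor $\kappa^{-2}\mu^{-1}$ of [10] is replaced by its square root, which now enters only through the pilot estimator.

**Neural utilities without a geometric condition.**

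**Corollary 3.** *Fix a feedforward architecture $f_w$ with sigmoid or tanh activations, parameters $w\in[-1,1]^{d_w}$, and inputs in a compact set. Suppose $f^*=f_{w^*}$. For adversarial contexts, there is an algorithm with*
$$\mathbb E[\mathrm{Regret}_T]=O(\sqrt T\log^{d_w+1}T).$$
*The constant depends only on the architecture and the input set. Apart from assortment optimization, the algorithm uses only network evaluations and linear algebra, in time polynomial in $N$ and $T$.*

This includes over-parameterized networks. The price is a logarithmic factor whose exponent grows with $d_w$, so Corollary 2 remains preferable for large, well-conditioned networks.

**MNL MDPs.** Consider the model of [11], with finitely many states and actions, horizon $H$, and known rewards in $[0,1]$. Each pair $(s,a)$ has a known set of at most $U$ reachable states. On this set,
$$P(s'\mid s,a)\propto\exp f^*(x_{sas'}).$$
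The agent plays $T$ episodes from arbitrary initial states. Its regret is the total shortfall of its policies from the optimal value.

**Theorem 3.** *Let $f^*$ be arbitrary. Consider the logistic bandit with features $(x,x')$ and utility $f^*(x)-f^*(x')$. Suppose a deterministic algorithm $\mathcal A$ has expected regret at most $\rho(3T)$ over $3T$ rounds of this problem, for menus of any size. Then there is an MDP algorithm with expected regret at most*
$$4H^2\big(\rho(3T)+1\big).$$
*Its running time and number of queries to $\mathcal A$ are polynomial in $T$, $H$ and the numbers of states and actions.*

The base algorithm of Corollary 3 applies to $f_w(x)-f_w(x')$. It gives regret $O(H^2\sqrt T\log^{d_w+1}T)$ for neural logits, with no dependence on $U$ or the numbers of states and actions.

## 5 Conclusion

For every utility class, a deterministic algorithm for the logistic bandit with offsets gives an algorithm for MNL bandits with regret of the same order. Estimators and confidence sets therefore need to be developed only for binary feedback.

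Two limitations remain. The base algorithm must handle adaptive menus even when the original contexts are i.i.d. Also, our treatment of randomized algorithms is not computationally efficient and costs a factor $|\mathcal F|$ in the failure probability. We do not know whether either cost of randomization is necessary.

## A Related Works

**MNL bandits and MDPs.** For linear utilities, the known bounds include $\tilde O(d\sqrt T+d^2/\kappa)$ [13] and $\tilde O(\sqrt{dT\log N}+d^2/\kappa)$ [23]. Their proofs use the structure of the linear MNL likelihood. The closest works on non-linear utilities are [10, 22]. The reductions in [22] are to regression on assortment data, whereas ours is to a bandit problem with binary feedback. The MNL MDP results of [4, 11, 14] concern linear logits.

**Reductions and borrowed ideas.** Agrawal et al. [2] reduce in the opposite direction, using an MNL algorithm to solve a multi-armed bandit in their lower bound. Ailon et al. [3] reduce dueling bandits to ordinary bandits. We know of no earlier regret-preserving reduction from assortment bandits to single-item bandits.

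Extracting pairwise comparisons from MNL choices is known as rank-breaking, and Saha and Gaillard [20] use it for assortment bandits. Our feedback rule is a randomized form of it, with probabilities matched to revenue sensitivity. Valuing an arm against an arm of known reward is the idea behind the Gittins index [9], and Phase I follows the pattern of ascending auctions [7]. Inequality (2) is standard [18]. Lemma 4 adapts the method of conditional expectations [17].

## B Proof of Lemma 1

Write $R^*=\max_{S'\in\mathcal S}R(S',v)$. By the argument following (2), there is a maximizer $S^*$ with $r_i\ge R^*$ for all $i\in S^*$.

Suppose first that some $i\in S^*$ has $k_i=m$. Then $\{i\}$ is feasible and $u_i\ge1/\varepsilon$, so
$$\theta\ge R(\{i\},u)\ge\frac{r_i}{1+\varepsilon}\ge R^*-\varepsilon .$$

Otherwise, for every $i\in S^*$, the menu $M_0$ contains $a_i(\bar u_i)$ with $\bar u_i=(1+\varepsilon)u_i+\varepsilon/K$. Since $\mathrm{val}(a_i(\bar u_i))-c\le g_0$, identity (1) gives
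$$v_i-\bar u_i\le\frac{g_0}{c}\,\bar u_i\Big(1+\frac{v_i}{\omega(\bar u_i)}\Big).\tag{3}$$

Let $\bar\theta=\theta+2\varepsilon$. We may assume $R^*>\bar\theta$, so that $\bar\theta<1$ and $r_i>\bar\theta$ on $S^*$. Put $\bar\pi_i=\bar u_i(r_i-\bar\theta)>0$. By (2) and $|S^*|\le K$,
$$\sum_{i\in S^*}\bar\pi_i\le(1+\varepsilon)\sum_{i\in S^*}u_i(r_i-\theta)+\varepsilon\le(1+\varepsilon)\theta+\varepsilon\le\bar\theta<1.\tag{4}$$
In particular, $\bar\pi_i\le\min\{\bar u_i,1\}\le\omega(\bar u_i)$. Using (4) and then (3),
$$\begin{aligned}(R^*-\bar\theta)(1+v(S^*))&=\sum_{i\in S^*}v_i(r_i-\bar\theta)-\bar\theta\\&\le\sum_{i\in S^*}(v_i-\bar u_i)(r_i-\bar\theta)\\&\le\frac{g_0}{c}\sum_{i\in S^*}\Big(\bar\pi_i+\frac{\bar\pi_i}{\omega(\bar u_i)}v_i\Big)\le\frac{g_0}{c}\,(1+v(S^*)).\end{aligned}$$
Dividing by $1+v(S^*)$ proves the lemma. ∎

## C Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Condition on heads. Write $p_0=1/(1+v(S))$ and $\omega_i=\omega(u_i)$. An item $i\in S^+$ is recorded with outcome $0$ with probability $p_0\pi_i$. It is recorded with outcome $1$ with probability $p_0v_i\pi_i/\omega_i$. Its total probability of being recorded is therefore
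$$P_i=p_0\pi_i\,\frac{\omega_i+v_i}{\omega_i}.$$
Given this event, the outcome is $1$ with probability $v_i/(\omega_i+v_i)$. This is the law of a pull of $a_i(u_i)$.

The menu $M_i$ contains $a_0$, so $\mathrm{gap}(M_i,a_i(u_i))\ge c-\mathrm{val}(a_i(u_i))$. By (1),
$$P_i\,\mathrm{gap}(M_i,a_i(u_i))\ge c\,p_0\,(r_i-\theta)(u_i-v_i).$$
For $i\in S\setminus S^+$, the expression on the right is nonpositive, because $u_i=q_0\le v_i$ and $r_i\ge\theta$. Summing, and using equality in (2), we obtain
$$\frac{g_1}{c}\ge p_0\sum_{i\in S}(r_i-\theta)(u_i-v_i)=p_0\Big(\theta-\sum_{i\in S}v_i(r_i-\theta)\Big)=\theta-R(S,v).\qquad∎$$

**Proof of Lemma 3.** We build a single-item environment that knows $f^*$ and simulates both the MNL environment and Algorithm 1. It can run Phase I itself, since the responses of $\mathcal A$ are a known function of the history. It then tosses the coin.

On tails, it presents $M_0$. The algorithm pulls $a_0$ and observes a fair bit.

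On heads, it selects $i\in S^+$ with probability $P_i$, and selects nothing with the remaining probability.

- If $i$ is selected, it presents $M_i$. The history has not changed since $M_i$ was queried, so $\mathcal A$ pulls $a_i(u_i)$ and observes some $y$. The simulated customer buys $i$ if $y=1$, and nothing if $y=0$.
- If nothing is selected, it presents no menu. It draws the customer's choice from its conditional law given that nothing is recorded.

By Lemma 2, the coin, the customer's choice and the recorded triple have the same joint conditional law as in Algorithm 1. Induction over trials shows that the two processes have the same law. Each trial presents at most one menu. After the last trial, the environment presents $\{a_0\}$ until round $3T$. ∎

## D Proof of Theorem 1

For $j\le3T$, let $X_j\in[0,1]$ be the MNL regret incurred in trial $j$, and let $G_j\in[0,1]$ be the gap recorded in it. Both are zero if the trial does not take place. Let $\mathbb E_j$ condition on everything before its coin toss. For a trial that takes place, Lemmas 1 and 2 give
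$$\mathbb E_jX_j=\frac{R^*-R(S,v)}{2}\le\varepsilon+\frac{g_0+g_1}{2c}=\varepsilon+\frac{\mathbb E_jG_j}{c}.\tag{5}$$

The number $Y$ of unserved rounds has the law of $(T-\mathrm{Bin}(3T,1/2))_+$. For $s>0$, Hoeffding's inequality and $(T/2+s)^2\ge2Ts$ give
$$\mathbb P(Y\ge s)\le\exp\Big(-\frac{2(T/2+s)^2}{3T}\Big)\le e^{-s}.\tag{6}$$
Thus $\mathbb EY\le1$. Lemma 3 gives $\mathbb E\sum_jG_j\le\rho(3T)$. Since $\mathrm{Regret}_T\le\sum_jX_j+Y$ and $3T\varepsilon=3$, summing (5) proves the bound in expectation.

For the second bound, put $\ell=\log(1/\delta)$. For a random variable $X\in[0,1]$, convexity gives $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Applying Markov's inequality to the resulting supermartingales, each of
$$\sum_jX_j\le2\sum_j\mathbb E_jX_j+\ell,\qquad\sum_j\mathbb E_jG_j\le2\sum_jG_j+2\ell$$
fails with probability at most $\delta$. The same is true of $Y\le\ell$, by (6), and of $\sum_jG_j\le\rho$, by Lemma 3. When all four hold, (5) and $c\le1/2$ yield
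$$\mathrm{Regret}_T\le6+\frac{4\rho+4\ell}{c}+2\ell\le6+\frac{4\rho+5\ell}{c}.$$

Finally, every query except the last increases some $k_i$. A trial therefore makes at most $Nm+1$ queries. ∎

## E Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Let $A(a\mid h,M)$ be the given algorithm. For $f\in\mathcal F$ and a history $h$ of length $n$, set
$$Z_f(h)=\delta+\mathbf 1\{\text{the regret of }h\text{ under }f\text{ exceeds }\rho\}.$$
For shorter histories, define by backward induction
$$Q_f(h,M,a)=\mathbb E_y\,Z_f\big(h,(M,a,y)\big),\qquad Z_f(h)=\sup_M\sum_{a\in M}A(a\mid h,M)\,Q_f(h,M,a),$$
where $y$ is the outcome of $a$ under $f$. All these numbers are at least $\delta$. By choosing nearly maximizing menus, an environment can bring the expected terminal value arbitrarily close to $Z_f(\emptyset)$. The hypothesis therefore gives $Z_f(\emptyset)\le2\delta$.

The deterministic algorithm keeps a weight $w_f$ for each $f$, initially $1$. At $(h,M)$, it pulls the first arm that minimizes
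$$\sum_{f\in\mathcal F}w_f\,\frac{Q_f(h,M,a)}{Z_f(h)}.$$
It then multiplies each $w_f$ by the corresponding ratio. The average of the displayed sum under $A(\cdot\mid h,M)$ is at most $\sum_fw_f$. Hence the total weight never increases, and $0<w_f\le|\mathcal F|$ at all times.

Run this algorithm under $f^*$ in any environment. The weight update does not depend on the new outcome, so $Z_{f^*}(h)/w_{f^*}$ is a martingale. At the final history $h_n$,
$$\mathbb P(\text{regret}>\rho)\le\mathbb EZ_{f^*}(h_n)\le|\mathcal F|\,\mathbb E\frac{Z_{f^*}(h_n)}{w_{f^*}}=|\mathcal F|\,Z_{f^*}(\emptyset)\le2|\mathcal F|\delta.\qquad∎$$

**Proof of Theorem 2.** A logistic bandit is an MNL instance with unit revenues whose feasible sets have size at most one. Replacing an empty offer by any arm, and ignoring its outcome, cannot increase regret. This proves the first inequality.

For the second, take any $\rho>\mathfrak R_{\rm logit}(N+1,3T,\delta/(8|\mathcal F|))$. Lemma 4 gives a deterministic algorithm whose regret exceeds $\rho$ with probability at most $\delta/4$. Apply the second bound of Theorem 1 in the offset mode, and take the infimum over $\rho$. ∎

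## F Proofs of Corollaries 1–3

The auxiliary Lemmas 5–8 are stated in Appendix H.

**Proof of Corollary 1.** The bound involving $d_E$ follows from Lemma 6 and Theorem 1, since $\sigma$ is $1$-Lipschitz.

For the bound involving $N$, first suppose that $f^*$ belongs to the cover. Apply Lemma 5 to the cover with $n=3T$ and $\delta=1/(2n\mathcal N)$. Lemma 4 then gives a deterministic algorithm with failure probability at most $1/n$. Its expected regret is $O(\sqrt{NT\log(T\mathcal N)})$, and Theorem 1 transfers this bound.

Now let $f^*$ be within $\eta\le T^{-2}$ of an element of the cover. Changing all utilities by at most $\eta$ changes the expectation of any $[0,1]$-valued function of the customer's choice by at most $\eta$. Indeed, the derivative along the segment is the covariance of that function with the utility change. So the laws of the two $T$-round interactions differ by at most $T\eta$ in total variation, and each round's regret changes by at most $2\eta$. The expected regret changes by at most $T^2\eta+2T\eta\le3$. ∎

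**Proof of Corollary 2.** Explore uniformly for $t_0$ rounds and compute $\hat w_0$. By Lemma 7, with probability at least $1-1/T$, some $\tilde w$ representing $f^*$ satisfies
$$\|\tilde w-\hat w_0\|^2\le\Delta_0^2=\tilde O\big(\kappa^{-2}d_w/(\mu t_0)\big).$$
For all $(x,b)$, the map $w\mapsto\sigma(f_w(x)+b)$ has gradient norm at most $C_g$ and Hessian norm at most $C_h+C_g^2$. Its first-order expansion at $\hat w_0$ therefore satisfies the hypothesis of Lemma 8, with $D=d_w$, $\vartheta=(\tilde w-\hat w_0)/2$ and $\eta=(C_h+C_g^2)\Delta_0^2/2$.

Run Algorithm 1 with this base algorithm in the remaining rounds. By Theorem 1, the total expected regret is
$$t_0+\tilde O\Big(d_w\sqrt T+\frac{d_w^{3/2}T}{\kappa^2\mu t_0}\Big).$$
Substituting $t_0$ completes the proof. ∎

**Proof of Corollary 3.** The network is jointly real-analytic in $(w,x)$. By compactness, there is $\varsigma>1$ with the following property. For every input $x$, the map $w\mapsto f_w(x)$ is holomorphic on the product of Bernstein ellipses of parameter $\varsigma$, and $|\mathrm{Im}f_w(x)|\le\pi/2$ there.

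If $|\mathrm{Im}\,z|\le\pi/2$, then $\mathrm{Re}\,e^{-z}\ge0$ and so $|\sigma(z)|\le1$. Thus $w\mapsto\sigma(f_w(x)+b)$ is holomorphic and bounded by $1$ on this product, uniformly in $x$ and $b\in\mathbb R$.

We apply three standard facts [21, Chapters 4, 8 and 15] in each coordinate.

- The Chebyshev coefficient of multi-index $\alpha$ has modulus at most $2^{d_w}\varsigma^{-|\alpha|}$.
- The error of degree-$k$ Chebyshev interpolation is at most twice the sum of the moduli of the omitted coefficients.
- The Lebesgue constant is at most $(1+\log(k+1))^{d_w}$.

Hence some $k=O(\log T)$ gives $D=(k+1)^{d_w}$ fixed nodes $w_1,\dots,w_D$ such that
$$\Big|\sigma(f_{w^*}(x)+b)-\sum_{j=1}^DL_j(w^*)\,\sigma(f_{w_j}(x)+b)\Big|\le\frac1T\quad\text{for all }x,b.$$
Here the $L_j$ are the Lagrange basis polynomials, and $\sum_j|L_j(w^*)|\le D$. Apply Lemma 8 with $\vartheta_j=L_j(w^*)/D$, $\psi_j=D\,\sigma(f_{w_j}(x)+b)$ and $\eta=1/T$. The base regret is $O(D\sqrt T\log T)$, and Theorem 1 completes the proof. ∎

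## G Proof of Theorem 3

Divide the rewards by $H$, so that all true values lie in $[0,1]$. For a pair $(s,a)$, write $p_i=P(i\mid s,a)$. Treat each ordered pair $(i,j)$ of distinct reachable states as an item with feature $(x_{sai},x_{saj})$ and weight $v_{ij}=p_i/p_j$.

We again use at most $3T$ trials. Each runs Steps 1–3 in the offset mode on the items of all pairs $(s,a)$ at once, with $K=1$ and $\varepsilon=1/(UT)$ in the grid. This yields guesses $u_{ij}$, their stored menus, and a single final gap $g_0$.

**Planning.** For $W\in[0,1]^{\text{states}}$, define the backup at $(s,a)$ by the linear program
$$\mathcal B_{s,a}(W)=\max_{\lambda\ge0}\ \min_k\Big\{W_k-\sum_j\lambda_{kj}+\sum_i\lambda_{ik}u_{ik}\Big\}$$
subject to
$$\sum_j\lambda_{kj}+\sum_i\lambda_{ik}u_{ik}\le2\quad\text{for all }k.$$
All indices range over reachable states. Taking $\lambda=0$ shows that $\mathcal B_{s,a}(W)\ge0$. Choose a maximizer with $\lambda_{ij}=0$ whenever $u_{ij}=0$. Zeroing these entries preserves feasibility and cannot lower the objective.

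Set $V_{H+1}=0$ and
$$Q_h(s,a)=r_h(s,a)+\mathcal B_{s,a}(V_{h+1}),\qquad V_h(s)=\min\{1,\max_aQ_h(s,a)\}.$$

**Feedback.** On tails, record the reference arm as before. On heads, play one episode with the policy that is greedy for $Q$, and draw a stage $h$ uniformly at random. Let $\lambda$ be the maximizer used at $(h,s_h,a_h)$, and let $k=s_{h+1}$. Record at most one item, with its stored menu:

- item $(k,j)$ with outcome $1$, with probability $\lambda_{kj}/2$;
- item $(i,k)$ with outcome $0$, with probability $\lambda_{ik}u_{ik}/2$.

Condition on $h$ and the trajectory up to $(s_h,a_h)$. Item $(i,j)$ is recorded with probability $\lambda_{ij}(p_i+u_{ij}p_j)/2$. Its outcome is then $1$ with probability $p_i/(p_i+u_{ij}p_j)$, which is the law of its test arm. The item and its outcome determine $s_{h+1}$, and the rest of the episode can be sampled afterwards. The proof of Lemma 3 therefore applies.

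**Overestimation.** The gap of a recorded item $(i,j)$ is at least
$$\frac12-\frac{p_i}{p_i+u_{ij}p_j}=\frac{u_{ij}p_j-p_i}{2(p_i+u_{ij}p_j)}.$$
Bounding the minimum over $k$ by the average under $p$, with $W=V_{h+1}$, we get
$$\mathcal B_{s,a}(W)-p\cdot W\le\sum_{i,j}\lambda_{ij}(u_{ij}p_j-p_i)\le4\,\mathbb E[\text{recorded gap}\mid h,s,a].\tag{7}$$

**Optimism.** We claim that for all $W\in[0,1]^{\text{states}}$,
$$\mathcal B_{s,a}(W)\ge p\cdot W-4g_0-1/T.\tag{8}$$
Let $\bar W=p\cdot W$, $\alpha_i=(W_i-\bar W)_+$ and $\beta_j=(\bar W-W_j)_+$. Put $Z=\sum_ip_i\alpha_i=\sum_jp_j\beta_j$. If $Z=0$, take $\lambda=0$. Otherwise put $\lambda^0_{ij}=\alpha_ip_j\beta_j/Z$, so that
$$\sum_j\lambda^0_{ij}=\alpha_i\le1,\qquad\sum_i\lambda^0_{ij}v_{ij}=\beta_j\le1.$$

If $u_{ij}\ge\min\{v_{ij},1/\varepsilon\}$, set $\lambda_{ij}=\lambda^0_{ij}v_{ij}/u_{ij}$. Otherwise set $\lambda_{ij}=\lambda^0_{ij}$.

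In the second case, the final menu contains the test arm with guess $\bar u=(1+\varepsilon)u_{ij}+\varepsilon$. Identity (1) gives $v_{ij}-\bar u\le2g_0(v_{ij}+\bar u)$, so $\bar u\ge(1-4g_0)v_{ij}$. Since $u_{ij}\ge0$, it follows that $u_{ij}\ge(1-4g_0-\varepsilon)v_{ij}-\varepsilon$. In both cases, therefore,
$$\lambda_{ij}\le\lambda^0_{ij}+\varepsilon,\qquad(1-4g_0-\varepsilon)\lambda^0_{ij}v_{ij}-\varepsilon\le\lambda_{ij}u_{ij}\le\lambda^0_{ij}v_{ij}.$$

The constraint at $k$ holds because $\alpha_k+\beta_k+U\varepsilon\le2$. If $W_k\ge\bar W$, the $k$-th term of the objective is at least $W_k-\alpha_k-U\varepsilon=\bar W-U\varepsilon$. If $W_k<\bar W$, then $\lambda_{kj}=0$ for all $j$, and the term is at least
$$W_k+(1-4g_0-\varepsilon)\beta_k-(U-1)\varepsilon\ge\bar W-4g_0-U\varepsilon.$$
This proves (8).

**Summation.** By (8) and backward induction, $V_1\ge V_1^*-H(4g_0+1/T)$. Let $V^{\rm gr}$ be the true value of the greedy policy, and let $g_1$ be the expected recorded gap given heads. Telescoping along the trajectory and applying (7),
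$$V_1(s_1)-V_1^{\rm gr}(s_1)\le\sum_{h=1}^H\mathbb E\big[\mathcal B_{s_h,a_h}(V_{h+1})-P(\cdot\mid s_h,a_h)\cdot V_{h+1}\big]\le4Hg_1.$$
Thus (5) is replaced by $\mathbb E_jX_j\le4H\,\mathbb E_jG_j+H/(2T)$. Summing over trials, and using (6) for the unserved episodes, bounds the expected regret by
$$4H\rho(3T)+\tfrac32H+1\le4H\big(\rho(3T)+1\big).$$
Multiplying by $H$ restores the original scale. Each trial uses polynomially many queries and one linear program for each $(h,s,a)$. ∎

## H Auxiliary Lemmas

**Lemma 5** ([8, Theorem 1], with the aggregating regression oracle and Azuma's inequality). *Consider a contextual bandit with adaptive contexts, at most $N+1$ actions, and rewards in $[0,1]$ whose mean function lies in a known finite class $\mathcal G$. With probability at least $1-\delta$, the sum of the gaps of SquareCB over $n$ rounds is $O(\sqrt{Nn\log(2|\mathcal G|/\delta)})$.*

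**Lemma 6** ([19, Proposition 2 and Lemma 2]). *Suppose rewards lie in $[0,1]$ and their mean function lies in a known $[0,1]$-valued class. At scale $n^{-2}$, let this class have eluder dimension at most $d_E$, with $d_E\ge1$, and supremum-norm covering number at most $\mathcal N$. The deterministic UCB algorithm with least-squares confidence sets has expected regret $O(\sqrt{d_En\log(n\mathcal N)})$ over $n\ge2$ rounds with adaptively chosen action sets.*

**Lemma 7** ([10, Lemma 1]). *In the setting of Corollary 2, there are an absolute constant $C$ and a factor $\zeta$, polylogarithmic in $K,t_0,C_g,1/\delta$, such that the following holds. Suppose*
$$t_0\ge C\kappa^{-2}d_wC_f^2\zeta\,\mu^{\gamma/(2-\gamma)}\tau^{-2/(2-\gamma)}.$$
*Let $\hat w_0$ maximize the likelihood of the choices from $t_0$ uniformly random assortments. With probability at least $1-\delta$, some $\tilde w\in\mathcal W$ with $f_{\tilde w}=f^*$ satisfies*
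$$\|\hat w_0-\tilde w\|^2\le\frac{C\kappa^{-2}d_wC_f^2\zeta}{\mu t_0}.$$

The last lemma is the standard bound for misspecified linear bandits [1, 12]. We include the short proof.

**Lemma 8.** *Consider a logistic bandit with known maps $\psi_0(a)\in\mathbb R$ and $\psi(a)\in\mathbb R^D$, where $\|\psi(a)\|\le G$. Suppose that for some $\|\vartheta\|\le1$ and a known $\eta$,*
$$|\mathrm{val}(a)-\psi_0(a)-\langle\psi(a),\vartheta\rangle|\le\eta\quad\text{for all arms }a.$$
*Let $\Lambda=\log(2n(1+G^2))$. A deterministic polynomial-time algorithm has expected regret $O(D\Lambda\sqrt n+\eta n\sqrt{D\Lambda})$ over $n$ rounds.*

*Proof.* Let $V_s=I+\sum_{j<s}\psi(a_j)\psi(a_j)^\top$, and let $\hat\vartheta_s$ be the ridge estimate with responses $y_j-\psi_0(a_j)$. We bound three contributions to $\|\hat\vartheta_s-\vartheta\|_{V_s}$.

- The regularization contributes at most $1$.
- The misspecification contributes at most $\eta\sqrt n$, because $\Psi(I+\Psi^\top\Psi)^{-1}\Psi^\top\preceq I$ for the design matrix $\Psi$.
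- With probability at least $1-1/n$, the noise contributes at most $\frac12\sqrt{\log\det V_s+2\log n}\le\sqrt{D\Lambda}$ for all $s\le n$, by [1, Theorem 1].

Put $\beta=1+\eta\sqrt n+\sqrt{D\Lambda}$, and pull the arm maximizing $\psi_0(a)+\langle\psi(a),\hat\vartheta_s\rangle+\beta\|\psi(a)\|_{V_s^{-1}}$. On the event above, its gap is at most $2\eta+2\beta\min\{1,\|\psi(a_s)\|_{V_s^{-1}}\}$. By [1, Lemma 11],
$$\sum_{s\le n}\min\{1,\|\psi(a_s)\|^2_{V_s^{-1}}\}\le2D\Lambda.$$
The Cauchy–Schwarz inequality completes the proof. ∎
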